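# Error-Correcting Search Spaces: A Coding Theorem for Search-based Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based structured prediction produces an output by moving through a space of complete candidates. In $\mathcal{HC}$-Search, a heuristic that imitates the true loss chooses the moves, and a cost function selects among the outputs found. The framework takes the search space as given. We determine how good a search space can be.

Our main theorem covers every loss that has no spurious local minima for some neighborhoods of size $\Delta$. For every output distribution $\mu$ and branching factor $b$, there is a space in which a heuristic that agrees with the loss on a fraction $\alpha>\varepsilon$ of its moves reaches the target $y$ once the number of steps exceeds $\ln(1/\mu(y))/D(\alpha\|\varepsilon)$. Here $\varepsilon=16(\Delta+1)/b$ and $D$ is the binary relative entropy. The other moves may be adversarial and may be the large majority. A converse holds for all search spaces with $1/b$ in place of $\varepsilon$.

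For binary Hamming loss, we show that the optimal search time is proportional to entropy divided by $\ln b$ for every $b\ge2$, regardless of output length. We also give polynomial-time constructions from autoregressive models, and a reduction to imitation learning in which regret is not multiplied by the horizon.

## 1. Introduction

A structured predictor maps an input, such as a sentence or an image, to one of exponentially many outputs. The $\mathcal{HC}$-Search framework of Doppa, Fern, and Tadepalli (2014) divides this task between two learned functions. A heuristic $\mathcal H$ steers a time-bounded search through complete outputs, and a cost function $\mathcal C$ chooses among the results. The heuristic is trained to imitate an oracle that always moves to the successor of least true loss.

This approach needs three things from the search space. The target must lie at a small depth, the oracle must find a short path to it, and the search must survive the mistakes of the learned heuristic. Doppa et al. measure a space by the first property and assume that the oracle is effective and can be imitated well. They leave the design of search spaces as a central open direction. The three requirements are distinct: a shallow space can mislead the oracle, and a space that suits the oracle can trap its best imitator.

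In this paper, we show that all three can be met at once, at nearly the best rate that information theory permits. We view each move as a message about the target, and each mistake as a corrupted message. Unlike in ordinary coding with feedback, the designer cannot choose the encoder. The designer only offers candidates, and the loss decides which one wins. A single central candidate may win for almost every target, in which case the move reveals almost nothing.

The key idea comes from voting theory. We treat possible targets as voters who rank outputs by loss. There is always a small committee of outputs that no challenger beats for more than a small fraction of the voters. We offer the committee together with its neighbors. Unless the target is on the committee, some neighbor beats the whole committee. The winner therefore identifies a small set containing the target.

### 1.1 Summary of Contributions

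Our contributions are the following: 1) We construct error-correcting search spaces for every loss without spurious local minima (Theorem 1); 2) We prove nearly matching lower bounds, and show that states must in general record more than the current output (Theorems 2 and 3); 3) For binary Hamming loss, we obtain the optimal search time at every branching factor, up to absolute constants (Theorem 4); 4) We give polynomial-time constructions for sequence labeling (Theorem 5); 5) We bound exact-match regret by the average one-step imitation regret, with coefficient one (Theorem 6).

Section 2 gives the setting, and Section 3 presents the general construction and its limits. Section 4 treats Hamming loss and Section 5 treats learning. Sections 6 and 7 discuss related work and open questions.

## 2. Search Framework

We first fix notation, and then show why target depth alone does not measure the quality of a space.

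### 2.1 Problem Setup

Until Section 5, the input $x$ is fixed and omitted. The output set $\mathcal Y$ is finite. The loss $L(z,y)\ge0$ of predicting $z$ for target $y$ is zero exactly when $z=y$. It need not be symmetric or satisfy the triangle inequality.

The designer knows a distribution $\mu$ on $\mathcal Y$, such as the prediction of a simple probabilistic model. A *target* is any output in its support. The *surprisal* of $y$ is $s(y)=\ln(1/\mu(y))$, and its mean under $\mu$ is the entropy $\mathrm{Ent}(\mu)$. Our upper bounds hold for each target separately, so $\mu$ need not be the true distribution. We write
$$D(\alpha\|\varepsilon)=\alpha\ln\frac{\alpha}{\varepsilon}+(1-\alpha)\ln\frac{1-\alpha}{1-\varepsilon},\qquad L(W,y)=\min_{w\in W}L(w,y).$$

**Definition 1.** The loss is *$\Delta$-improvable* if every output $z$ has a set $N(z)$ of at most $\Delta$ outputs such that $L(N(z),y)<L(z,y)$ for every target $y\ne z$.

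Hamming loss on $\Sigma^n$, with any positive misclassification costs, is $n(|\Sigma|-1)$-improvable. The shortest-path distance of a connected graph of maximum degree $\Delta$ is $\Delta$-improvable. This includes edit distance and Kendall's distance on rankings. The definition places no bound on the length of a descent path.

### 2.2 Search Spaces and Search Strategies

A *search space* has an initial state. Each state carries an output and a nonempty ordered list of at most $b$ successors. A state may also record how it was reached, as the states of the limited discrepancy search (LDS) space record their discrepancies (Doppa, Fern, & Tadepalli, 2012). A space whose states are just outputs is *memoryless*.

Greedy search moves to one successor in each step and *visits* its output. The initial output and all outputs offered as successors are *generated*. The *oracle move* for target $y$ is the first successor of least loss. A move is *correct* if it is the oracle move at the current state. We place no restriction on incorrect moves.

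### 2.3 Limitations of Existing Search Spaces

**A shallow space can mislead the oracle.** An LDS successor overrides one more decision of a recurrent classifier and reruns the classifier. Take binary outputs of length $2m+2$ under Hamming loss. Let the classifier start with $00$. It continues with $0^{2m}$ after $00$, with $1^m0^m$ after $11$, and with $0^m1^m$ otherwise. The target $11\,1^m0^m$ has depth two. However, overriding just one of the first two labels spoils the last $m$ labels. The oracle therefore spends its first $m$ steps repairing other positions.

**The best imitator can fail.** A flipbit successor changes one label, and ties favor earlier positions. Let $n$ be odd, and let the target be uniform on the four binary strings whose last $n-1$ labels are all equal. Start from a string whose last $n-1$ labels are half zeros and half ones. Flipping the first label is correct with probability $1/2$, and any other move is correct with probability at most $1/4$. The most accurate heuristic thus flips the first label forever. Every visited output has loss at least $(n-1)/2$.

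## 3. Error-Correcting Search Spaces

We state the main result, describe the construction, and then prove lower bounds.

### 3.1 Main Result

**Theorem 1.** *Let $L$ be $\Delta$-improvable, let $\varepsilon=16(\Delta+1)/b<1$, and let $\lambda>1$. There is a search space of branching factor at most $b$ with the following property. For any target $y$ and any sequence of $\tau$ moves, of which $c$ are correct and $v$ visit $y$,*
$$(c-v)\ln\lambda\;\le\; s(y)+\tau\ln\bigl(1+(\lambda-1)\varepsilon\bigr).\tag{1}$$

Three choices of $\lambda$ explain this inequality.

**Corollary 1.** *Each of the following holds for a suitable $\lambda$.*

*(a) If $\varepsilon<1/2$, the oracle visits $y$ within $1+s(y)/\ln(1/(2\varepsilon))$ steps.*

*(b) Fix $\alpha\in(\varepsilon,1)$. If $c\ge\alpha\tau$ and $\tau>s(y)/D(\alpha\|\varepsilon)$, then $y$ is visited.*

*(c) Every sequence of moves satisfies $v\ge c-2\varepsilon\tau-s(y)$.*

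*Proof.* For (a), take $\lambda=1/\varepsilon$. If $c=\tau$ and $v=0$, then (1) gives $\tau\ln(1/(2\varepsilon))\le s(y)$. For (b), take $\lambda=\alpha(1-\varepsilon)/(\varepsilon(1-\alpha))$, for which $\alpha\ln\lambda-\ln(1+(\lambda-1)\varepsilon)=D(\alpha\|\varepsilon)$. For (c), take $\lambda=e$. □

By part (c), the fraction of time spent at the exact target is at least the accuracy of the heuristic, less $2\varepsilon+s(y)/\tau$. This holds even for a heuristic that is wrong on 99% of its moves.

### 3.2 Search Space Construction

The space is assembled from small trees.

**Definition 2.** An *$\varepsilon$-splitter* for a distribution $\nu$ on targets is a finite search tree with a set $B_\ell\subseteq\mathcal Y$ at each leaf $\ell$, such that:

1. $\nu(B_\ell)\le\varepsilon$ for every leaf.
2. For every target $y$, the oracle either visits $y$ in the tree or ends at a leaf with $y\in B_\ell$.

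One pass through a splitter is a *round*. A round is correct if all its moves are correct. A splitter of depth one is simply a list of successors.

---

**Algorithm 1** Error-Correcting Search Space

**Input:** distribution $\mu$, parameters $\varepsilon$ and $\lambda$

1. Set $\omega(y)=\mu(y)$ for all $y$.
2. **for** each round **do**
3. &emsp;Normalize $\omega$ to a distribution $\nu$, and construct an $\varepsilon$-splitter for $\nu$.
4. &emsp;Let the heuristic move through the splitter to a leaf $\ell$.
5. &emsp;Multiply $\omega(y)$ by $\lambda$ for every $y\in B_\ell$.
6. **end for**

---

A state is a sequence of past moves, and the initial output is arbitrary. The past moves determine the weights, and hence the successors. The construction never uses the target. Its analysis is the standard weight argument for searching with errors.

**Lemma 1.** *Algorithm 1 satisfies (1), where $\tau$, $c$ and $v$ count rounds, correct rounds and rounds that visit $y$.*

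*Proof.* The total weight starts at one and grows by a factor of at most $1+(\lambda-1)\varepsilon$ per round. Each correct round that does not visit $y$ multiplies $\omega(y)$ by $\lambda$, and weights never decrease. Hence $\mu(y)\lambda^{c-v}\le(1+(\lambda-1)\varepsilon)^\tau$. □

### 3.3 Splitters from Stable Committees

It remains to show that short splitters exist. We use the following case of the approximately stable committee theorem of Jiang, Munagala, and Wang (2020). Appendix A includes their argument for completeness.

**Lemma 2.** *For every loss, distribution $\nu$ and $\varepsilon\in(0,1)$, there is a nonempty $W\subseteq\mathcal Y$ with $|W|\le16/\varepsilon$ such that*
$$\nu\{y: L(z,y)<L(W,y)\}\le\varepsilon\quad\text{for every }z\in\mathcal Y.$$

The committee $W$ alone is not a splitter, since one member may be the favorite of nearly all targets. Adding neighbors ensures that a member wins only when it is the target.

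*Proof of Theorem 1.* Given $\nu$, take $W$ from Lemma 2. List the outputs in $W\cup\bigcup_{w\in W}N(w)$ in any order. There are at most $16(\Delta+1)/\varepsilon=b$ of them. To each entry $z$ assign
$$B_z=\{y: L(z,y)<L(W,y)\},$$
which has mass at most $\varepsilon$.

If $y\in W$, the oracle move has zero loss and visits $y$. Otherwise, let $w$ attain $L(W,y)$. Since $w\ne y$, some neighbor of $w$ has smaller loss. The oracle move $z$ is at least as good as that neighbor, so $y\in B_z$. The list is thus an $\varepsilon$-splitter of depth one, and Lemma 1 applies. □

The proof permits a weaker notion of correctness: any move that beats the committee counts.

### 3.4 Lower Bounds

The next result applies to every loss and every search space.

**Theorem 2.** *Consider a search space of branching factor at most $b$, where $b\ge2$.*

*(a) The expected target depth under $\mu$ is at least $(\mathrm{Ent}(\mu)-\ln2)/\ln(2b)$.*

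*(b) Let $1/b\le\alpha<1$ with $\alpha\tau$ an integer. Suppose that, for each $y$ in a nonempty set $A$, every sequence of $\tau$ moves with at least $\alpha\tau$ correct moves generates $y$. Then*
$$\ln|A|\le\tau D(\alpha\|1/b)+\ln\bigl((\tau+1)(b\tau+1)\bigr).$$

*Proof.* (a) Let $d(y)$ be the least depth of a state with output $y$. At most $b^t$ outputs have depth $t$, so $\sum_y(2b)^{-d(y)}\le2$. Jensen's inequality gives $\mathbb E\ln\bigl((2b)^{-d(y)}/\mu(y)\bigr)\le\ln2$, which is the claim.

(b) Choose moves uniformly at random. For a fixed $y$, each move is correct with conditional probability at least $1/b$. At least $\alpha\tau$ moves are therefore correct with probability at least $e^{-\tau D(\alpha\|1/b)}/(\tau+1)$, by the standard lower bound on a binomial probability. Sum over $y\in A$, and note that a run generates at most $b\tau+1$ outputs. □

With $\mu$ uniform on $A$, Corollary 1(b) provides the guarantee in (b) whenever $\ln|A|<\tau D(\alpha\|\varepsilon)$. If $\alpha$ is fixed and $\ln(\Delta+1)=o(\ln b)$, both rates equal $(1+o(1))\alpha\ln b$. In the same regime, Corollary 1(a) matches the least expected target depth of *any* space, up to a factor $1+o(1)$ and an additive constant.

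Some dependence on $\Delta$ is necessary. The 0/1 loss on $\Delta+1$ outputs is $\Delta$-improvable. Its oracle follows one fixed path until the target is generated, so uniform targets require expected time $\Omega(\Delta/b)$.

The history stored in the states is also necessary. We prove the following in Appendix D.

**Theorem 3.** *For infinitely many $N$, there are a distribution $\mu$ and an $O(\log N)$-improvable loss on $N$ outputs with the following property. If the oracle in a memoryless space of branching factor $b$ generates the target within $\tau$ steps with probability at least $0.9$, then $b\tau\ge(N/2)^{1/12}$.*

The distribution in this theorem is uniform on its support. Corollary 1(a) therefore solves the same instances with $b$ and $\tau$ both $O(\log N)$.

## 4. Search Spaces for Hamming Loss

For sequences of length $n$, Theorem 1 needs a branching factor proportional to $n$ and says nothing about computation. We address these two issues in turn.

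### 4.1 Removing the Dependence on Output Length

**Theorem 4.** *Let $L$ be Hamming loss on $\{0,1\}^n$, and let $\mu$ be arbitrary. The implied constants below are absolute.*

*(a) For every $b\ge2$, there is a space of branching factor at most $b$ in which the oracle visits each target $y$ within $O(1+s(y)/\ln b)$ steps.*

*(b) For every $\gamma\in(0,1/2]$, there is a space of branching factor $O(\gamma^{-5})$ with the following property. For even $\tau>2s(y)/\gamma$, every sequence of $\tau$ moves with at least $(1/2+\gamma)\tau$ correct moves visits $y$.*

By Theorem 2(a), the expected time in (a) is optimal up to absolute multiplicative and additive constants.

We can no longer offer all $n$ neighbors of a committee member. Instead, we offer a few large perturbations of equal size. All of them may increase the loss, but the one that increases it least acts as a hash of the target. The next lemma, proved in Appendix B, makes this precise.

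**Lemma 3.** *Let $t\ge3$ be an integer. Let $E$ be a random nonempty subset of $\{1,\dots,n\}$ with $\Pr[i\in E]\le t^{-4}$ for every $i$. There are sets $S_1,\dots,S_{t^2}$ of equal size such that the first index $J(E)$ maximizing $|S_j\cap E|$ takes each value with probability at most $4/t$.*

*Proof of Theorem 4.* Fix an integer $t\ge16$. For any $\nu$, we build a $(4/t)$-splitter of depth two and branching factor at most $16t^5$.

The first list is the committee $W$ of Lemma 2 with parameter $t^{-5}$. Let $C_w$ be the set of targets $y\ne w$ whose oracle move is $w$. If $y\in C_w$ and $y_i\ne w_i$, then flipping bit $i$ of $w$ beats all of $W$. Hence
$$\nu\{y\in C_w:y_i\ne w_i\}\le t^{-5}\quad\text{for every }i.\tag{2}$$

If $\nu(C_w)\le1/t$, the second list contains only $w$, and its leaf receives $C_w$.

Otherwise, draw $y$ from $\nu$ conditioned on $C_w$, and put $E=\{i:y_i\ne w_i\}$. By (2), Lemma 3 applies. The $j$th entry of the second list is $w$ with the bits in $S_j$ flipped. Its loss is
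$$|E|+|S_j|-2|S_j\cap E|.$$
The sets have equal size, so the oracle chooses entry $J(E)$. Leaf $j$ receives the targets in $C_w$ with $J(E)=j$, which have mass at most $4/t$. This completes the splitter.

For (a), apply Lemma 1 with $\lambda=t/4$. The oracle visits $y$ within $1+s(y)/\ln(t/8)$ rounds. If $b\ge16^6$, take $t=\lfloor(b/16)^{1/5}\rfloor$. For smaller $b$, take $t=16$ and replace each list by a sequence of two-entry lists, each offering the current winner followed by the next entry. The oracle finds the same winner, and each round takes a constant number of moves.

For (b), take $t=\lceil8/\gamma\rceil$ and $\lambda=e$. At least $2\gamma R$ of the $R=\tau/2$ rounds are correct. If $y$ is never visited, Lemma 1 gives $2\gamma R\le s(y)+\gamma R$, contrary to the choice of $\tau$. □

### 4.2 Efficient Construction

Suppose now that $\mu$ is *autoregressive*, meaning that we can query the distribution of the next label given a prefix. This is the probabilistic counterpart of the recurrent classifier behind the LDS space. We count queries and arithmetic operations.

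**Theorem 5.** *Let $L$ be Hamming loss on $\Sigma^n$, and let $\mu$ be autoregressive.*

*(a) For every $\varepsilon\in(0,1)$ and $\lambda>1$, there is a space of branching factor at most $2^{1/\varepsilon}n|\Sigma|$ that satisfies (1). Successors at depth $\tau$ are computable in time polynomial in $n$, $|\Sigma|$, $\tau$ and $2^{1/\varepsilon}$.*

*(b) There is a randomized space of branching factor two in which the oracle visits each target $y$ within $O(|\Sigma|(1+s(y)))$ steps in expectation. Successors are computable in time polynomial in $n$, $|\Sigma|$ and $\tau$.*

Part (a) tolerates any fixed error rate below one, with a branching factor within a constant of the flipbit space. In part (b), the total number of heuristic evaluations depends on the surprisal and not on $n$. We prove (a) here and (b) in Appendix C.

*Proof of (a).* We construct a splitter whose sets are described by a few prefixes.

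*Marking prefixes.* Process the nonempty prefixes from longest to shortest. Let $R_u$ be the set of strings that start with $u$ and have no marked prefix longer than $u$. Mark $u$ if $\nu(R_u)>\varepsilon$. The sets $R_u$ of marked prefixes are disjoint, so the set $V$ of marked prefixes has size less than $1/\varepsilon$. Every unmarked $u$ has $\nu(R_u)\le\varepsilon$.

*The committee.* Fix a string in $\Sigma^n$. For $A\subseteq V$, obtain $z_A$ by writing the prefixes in $A$ over this string, longest first, with ties in a fixed order. Let $W=\{z_A:A\subseteq V\}$.

Writing $p\in V$ over $z_A$ produces $z_{A'}$, where $A'=\{u\in A:|u|>|p|\}\cup\{p\}$. So $W$ is closed under this operation. If $y$ starts with $p$ and $w$ does not, the operation strictly reduces the loss of $w$. Consequently:

$(*)$ Every marked prefix of $y$ is a prefix of every member of $W$ nearest to $y$.

*The list.* List the members of $W$ first. Then list the entries $(w,i,a)$ in increasing order of $i$, where $w\in W$ and $a\ne w_i$. The output of such an entry is $w$ with label $i$ changed to $a$. There are at most $2^{1/\varepsilon}n|\Sigma|$ entries in total.

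For an entry $(w,i,a)$, let $p$ be the longest marked prefix of $w_1\cdots w_{i-1}$, or the empty prefix if there is none. Let $u$ consist of the first $|p|+1$ labels of the entry's output. Assign the set $R_u$ to this entry if $u$ is unmarked. All other entries receive the empty set. Every assigned set has mass at most $\varepsilon$.

If $y\in W$, the oracle visits $y$. Otherwise the least loss in the list is $L(W,y)-1$. It is attained exactly by correcting an error of a nearest member of $W$. The oracle chooses such an entry $(w,i,a)$ with $i$ least, so $i$ is the first error of $w$. The entry's output therefore agrees with $y$ through position $i$. By $(*)$, all marked prefixes of $y$ have length less than $i$, so $p$ is the longest of them. Hence $u$ is unmarked and $y\in R_u$. The list is an $\varepsilon$-splitter, and Lemma 1 gives (1).

*Running time.* After $\tau$ rounds, the ratio $\omega(y)/\mu(y)$ depends only on which of at most $\tau(1+1/\varepsilon)$ stored prefixes $y$ starts with. The corresponding sets of strings are nested or disjoint. The ratio is thus a constant plus a linear combination of their indicators, with coefficients obtained by subtracting values along the prefix tree. The weight of any prefix is then a linear combination of polynomially many prefix probabilities under $\mu$. Only prefixes of $\nu$-mass greater than $\varepsilon$ can be marked. There are fewer than $n/\varepsilon$ of these, and they can be found from the top down. □

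## 5. Learning Approach

We now let $(x,y^*)$ be drawn from an unknown distribution. Each input has a model distribution $\mu_x$, with cross-entropy $K=\mathbb E\ln(1/\mu_x(y^*))$. We use the space of Theorem 1 or Theorem 5(a), with $\lambda=e$.

The heuristic can be learned by forward training (Ross & Bagnell, 2010). Once the rules for the first $t-1$ steps are fixed, predicting the oracle move at step $t$ is an ordinary classification problem with at most $b$ classes.

Run the learned heuristic $\mathcal H$ for $\tau$ steps. For any rule $\pi$ that chooses a move from the input and the state, let $\mathrm{acc}(\pi)$ be its probability of being correct, averaged over the $\tau$ states from which $\mathcal H$ moves. Define
$$\mathrm{reg}(\mathcal H)=\sup_\pi\mathrm{acc}(\pi)-\mathrm{acc}(\mathcal H).$$
Under forward training, this is the average regret of the $\tau$ classifiers.

**Theorem 6.** *Let $\hat y$ be the output visited at a uniformly random step. Then*
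$$\Pr[\hat y\ne y^*]-\inf_f\Pr[f(x)\ne y^*]\;\le\;\mathrm{reg}(\mathcal H)+2\varepsilon+\frac K\tau,$$
*where $f$ ranges over all predictors.*

*Proof.* Taking expectations in Corollary 1(c) gives $\Pr[\hat y=y^*]\ge\mathrm{acc}(\mathcal H)-2\varepsilon-K/\tau$. Given $f$, let $\pi_f$ make the oracle move for the output $f(x)$. This move is correct whenever $f(x)=y^*$. Hence $\mathrm{acc}(\mathcal H)+\mathrm{reg}(\mathcal H)\ge\mathrm{acc}(\pi_f)\ge\Pr[f(x)=y^*]$. □

The flipbit space has no such guarantee. In the example of Section 2.3, a heuristic of zero regret never visits a possible target.

The result also limits what the cost function must do. Suppose the heuristic has accuracy at least $\alpha$ on an example, with $\varepsilon\le\alpha/8$ and $\tau\ge4s(y^*)/\alpha$. Then the target is visited at least $\alpha\tau/2$ times. At most $2/\alpha$ outputs are visited this often, and $\mathcal C$ need only choose among them. This list size is optimal up to a constant, since a heuristic can take turns following the oracles of $\lfloor1/\alpha\rfloor$ different targets.

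## 6. Comparison to Related Work

The LDS space (Doppa et al., 2012) and $\mathcal{HC}$-Search (Doppa et al., 2014) are our starting point. They supply the oracle, the target-depth criterion, and the separation of generation from selection. That separation is what makes error rates above one half usable, since the search need only return a short list.

The closest earlier algorithm is binary search in graphs (Emamjomeh-Zadeh, Kempe, & Singhal, 2016), which Emamjomeh-Zadeh and Kempe (2017) apply to interactive learning. It queries a weighted median and receives an edge on a shortest path to the target. For graph distances, this already yields a space of branching factor $\Delta+1$ that halves the remaining weight in each step and tolerates error rates below one half. Dereniowski, Łukasiewicz, and Uznański (2021) give entropy bounds for that model, and Dinitz and Dong (2026) study predicted distributions on trees. Theorem 1 drops the metric assumption, replaces halving by a reduction factor of order $b/\Delta$, and tolerates error rates approaching one.

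Karbasi, Ioannidis, and Massoulié (2012) obtain entropy bounds for search by comparisons, with factors that depend on a doubling constant. Theorem 4 has no such factor, but it may offer outputs outside the support of $\mu$. Another natural approach is to keep all visited outputs and their neighbors available, as in best-first search. This also survives mistakes. However, its branching factor grows with time, and its progress depends on the length of descent paths.

Our reweighting and counting arguments come from coding with feedback (Horstein, 1963; Berlekamp, 1964), including its list-decoding form (Shayevitz, 2009). There the messages can be partitioned freely, whereas our partitions must be induced by the loss. The committees we use for this purpose are due to Jiang et al. (2020), building on the stable lotteries of Cheng, Jiang, Munagala, and Wang (2019). Appendix C follows the familiar plan of combining randomized equality tests with noisy search (Feige, Raghavan, Peleg, & Upfal, 1994).

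The guarantees for Searn (Daumé III, Langford, & Marcu, 2009) and DAgger (Ross, Gordon, &Bagnell, 2011) multiply one-step error by the horizon of a given decision process. We avoid this factor by designing the process. Error-correcting output codes (Dietterich & Bakiri, 1995) and tournaments (Beygelzimer, Langford, & Ravikumar, 2009) achieve related robustness through specially constructed binary problems. Here every learning problem remains the original one of choosing the complete output of least loss.

## 7. Summary and Future Work

We showed that the absence of spurious local minima suffices for a search space to be shallow, navigable by the loss, and tolerant of heuristic errors. The search time is governed by the surprisal of the target and the accuracy of the heuristic, at a nearly optimal rate.

Three limitations remain. First, Theorems 1 and 4 are existence results. Our efficient constructions cover Hamming loss and do not attain the optimal rate for large $b$. Second, Theorem 6 concerns exact-match error, and we do not have a corresponding regret bound for the task loss. Finally, as with other reductions, we do not guarantee that a given feature class can solve the resulting imitation problems. Designing the search space jointly with those features is a natural next step.

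## Appendix A. Proof of Lemma 2

Consider a set $R$ of targets of mass $\rho>0$ and an integer $k\ge1$. In a zero-sum game, one player chooses a nonempty set $A$ of at most $k$ outputs. A challenger chooses an output $z$ and receives $\nu\{y\in R:L(z,y)<L(A,y)\}$.

Against any mixed strategy of the challenger, the first player can take $k$ independent samples from that strategy. By exchangeability, the expected payoff is then at most $\rho/(k+1)$. The minimax theorem gives one random set $A$ that achieves this bound against every $z$.

Let $\theta(y)$ be the least number with $\Pr[L(A,y)\le\theta(y)]\ge3/4$. Then $\Pr[L(A,y)\ge\theta(y)]\ge1/4$. Hence, for every $z$,
$$\nu\{y\in R:L(z,y)<\theta(y)\}\le\frac{4\rho}{k+1}.$$
Some realization of $A$ satisfies $L(A,y)\le\theta(y)$ on a subset $R'\subseteq R$ of mass at least $3\rho/4$. Within $R'$, any challenger beats this realization on mass at most $4\rho/(k+1)$.

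Start with all targets. At stage $j=0,1,\dots$, apply this argument with $k_j=\lfloor8\cdot2^{-j}/\varepsilon\rfloor$, add $A$ to $W$, and remove $R'$. The mass entering stage $j$ is at most $4^{-j}$. That stage therefore contributes at most $\varepsilon2^{-j-1}$ to the mass on which a given challenger beats $W$.

Stop when no mass remains or $k_j=0$. In the latter case, the remaining mass is at most $4^{-j}\le\varepsilon2^{-j-1}$. The contributions sum to at most $\varepsilon$, and $|W|\le\sum_jk_j\le16/\varepsilon$. □

## Appendix B. Proof of Lemma 3

Put $q=t^2$ and $\eta=t^{-4}$. Since $1\le\mathbb E|E|\le\eta n$, we have $n\ge q$.

**Choosing blocks.** Divide the positions into blocks of size $q$, leaving fewer than $q$ positions unused. Call $E$ *good* if it avoids the unused positions and at least half its elements are the only element of $E$ in their block.

The set $E$ meets the unused positions with probability at most $q\eta$. Under a uniformly random division, a given element of a fixed $E$ shares its block with another element with probability at most $q|E|/n$. By Markov's inequality and averaging over $E$, more than half the elements do so with probability at most $2q\eta$. Fix a division for which $E$ fails to be good with probability at most $3q\eta=3/t^2$.

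Independently in each block, assign the labels $1,\dots,q$ by a uniformly random bijection. Let $S_j$ be the set of positions labeled $j$. These sets have equal size.

**Bounding ties.** Fix a good $E$, and let $M$ be the number of indices maximizing $|S_j\cap E|$. We claim that $\mathbb EM\le2t$. If $|E|\le2t$, this follows from $M\le|E|$.

Otherwise, choose $t$ elements that are alone in their blocks. Their labels are uniform, independent of each other, and independent of the labels of the other elements of $E$. Count those other elements first, and let $M_0$ be the number of maximizers at that point.

If the last $t$ elements raise the maximum, then $M\le t$. If they do not, then $M\le M_0+t$, and all $t$ elements missed the earlier maximizers. This has probability at most $(1-M_0/q)^t\le e^{-M_0/t}$. The conditional expectation of $M$ is thus at most $t+M_0e^{-M_0/t}\le2t$.

By symmetry of the labels, each $j$ is a maximizer with probability at most $2t/q=2/t$. Let $g_j=\Pr_E[J(E)=j]$, viewed as a function of the labeling. We have shown that
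$$\mathbb Eg_j\le2/t+3/t^2.$$

**Choosing one labeling.** The function $f_{E,j}=\mathbf 1[J(E)=j]$ depends only on the bijections in the blocks that $E$ meets. Take its orthogonal decomposition $\sum_Tf_{E,j}^T$, indexed by sets $T$ of blocks (O'Donnell, 2014, Chapter 8). The component $f_{E,j}^T$ vanishes unless $E$ meets every block in $T$. For nonempty $T$, this event has probability at most $q\eta$. By Cauchy–Schwarz,
$$\|g_j^T\|_2^2=\|\mathbb E_Ef_{E,j}^T\|_2^2\le q\eta\,\mathbb E_E\|f_{E,j}^T\|_2^2.$$
Sum over nonempty $T$ and over $j$. Since $\sum_jf_{E,j}^2=1$, we obtain $\sum_j\mathrm{Var}(g_j)\le q\eta=t^{-2}$. Some labeling therefore satisfies $|g_j-\mathbb Eg_j|\le1/t$ for all $j$. For that labeling, $g_j\le3/t+3/t^2\le4/t$. □

## Appendix C. Proof of Theorem 5(b)

We describe two subroutines that use lists of at most two entries.

**Reading a label.** Take $|\Sigma|$ strings that differ only at position $i$, and compare them in turn, keeping the winner. The oracle's final choice reveals $y_i$.

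**Testing a prefix $p$.** Read labels $1$ and $|p|$, and reject if either disagrees with $p$. Otherwise, let $I$ be whichever of $\{1,\dots,|p|\}$ and $\{1,\dots,|p|-1\}$ has even size. Accept if $I$ is empty.

Extend $p$ to a complete string $z$. For $A\subseteq I$, let $z^A$ replace each label in $A$ by the next label in a fixed cyclic order on $\Sigma$. Choose a uniformly random perfect matching of $I$, and form $A$ by choosing one position from each pair independently and uniformly. Offer $z^A$ and $z^{I\setminus A}$ once in each order. The oracle takes the first entry both times exactly when the losses tie. Reject if they do not.

If $y$ starts with $p$, the losses always tie. Otherwise, $I$ contains both wrong positions and correct positions, the latter including position $1$. An element of the smaller class is matched to the other class with probability at least $1/2$. Changing a correct label adds one to the loss, whereas changing a wrong label adds at most zero. The two choices within a mixed pair therefore give different loss differences, so at most one produces a tie. The test rejects with probability at least $1/4$.

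Repeating the random part 13 times makes the probability of a false acceptance less than $1/32$.

**A round.** Mark prefixes as in Theorem 5(a), with $\varepsilon=1/16$. Visit every marked prefix of length $n$, using single-entry lists. Test all marked prefixes, and let $p$ be the longest one accepted, or the empty prefix if none is accepted. If $|p|<n$, read the next label and append it to form $u$. If $u$ is unmarked, multiply the weights in $R_u$ by $16$.

A round takes $O(|\Sigma|)$ moves and multiplies the total weight by less than two. There are fewer than 16 tests, so all are right with probability at least $1/2$. In that event, the weight of $y$ is multiplied by $16$ unless $y$ itself is marked.

Until $y$ is marked, the conditional expected increase of $\ln\nu(y)$ in each round is thus at least $\frac12\ln16-\ln2=\ln2$. This quantity starts at $-s(y)$ and never exceeds zero. If $T$ rounds are completed before $y$ is first marked, then $\mathbb E\min(T,r)\le s(y)/\ln2$ for every $r$. Hence $\mathbb ET\le s(y)/\ln2$, and $y$ is visited in round $T+1$. The weights are maintained as in part (a). □

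## Appendix D. Proof of Theorem 3

The idea is to make the informative outputs too few to store the identity of the target.

Let $Q=\{0,1\}^k$, $m=2^k$ and $M=m^2$, with $k$ large. A local minimum of $f:Q\to\mathbb N$ is a vertex with no cube neighbor of smaller value. Aaronson (2006) proved that a randomized algorithm finding a local minimum of every such $f$ with probability at least $2/3$ needs $\Omega(2^{k/2}/k^2)$ queries.

Consider deterministic algorithms that make at most $m^{1/3}$ queries and use only the order of the values. By the minimax theorem, there is a distribution on functions $Q\to\{1,\dots,m\}$ on which every such algorithm succeeds with probability less than $2/3$. Draw $f_1,\dots,f_M$ independently from it.

**The loss.** There are three kinds of outputs: the vertices of $Q$, called *hubs*; the targets $1,\dots,M$; and, for each hub $h$, the internal nodes of a complete binary tree $T_h$ whose leaves are the targets. Thus $N=m^3+m^2\le2m^3$. Let $\mu$ be uniform on the targets.

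An internal node of $T_h$ is *useful* for $y$ if it is an ancestor of $y$ and $h$ is a local minimum of $f_y$. For a target $y$, define
$$L(z,y)=\begin{cases}0&z=y,\\ \text{the height of }z&z\text{ is useful for }y,\\ 2k+f_y(z)&z\text{ is a hub},\\ 2k+m+1&\text{otherwise.}\end{cases}$$
When the second argument is not a target, use 0/1 loss.

The neighbors of a hub are its cube neighbors and the root of its tree. The neighbors of any other output are one fixed hub and its children, if any. Since the trees have height $2k$, every $z\ne y$ has a neighbor of smaller loss. The loss is $(k+1)$-improvable.

**Memoryless spaces.** Suppose $b\tau\le m^{1/4}$. Until $y$ or a useful node is generated, the oracle follows a simple rule. It moves to the first best hub in the list if there is one, and otherwise to the first entry.

Starting from the initial output and from each hub, follow first entries until a list contains a hub or $\tau$ lists have been seen. Call the initial output and these lists the *outline* of the space. An outline has at most $(m+1)b\tau+1$ entries, so there are $\exp(O(km^{5/4}))$ outlines.

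Each outline defines an algorithm on a function $f$. It makes $\tau$ moves by the simple rule. For each generated internal node, it tests whether that node's hub is a local minimum. This takes at most $(k+1)(b\tau+1)\le m^{1/3}$ queries and uses only comparisons.

By Hoeffding's inequality, a fixed outline succeeds on more than $0.8M$ of the sampled functions with probability $e^{-\Omega(m^2)}$. A union bound lets us fix the functions so that no outline does.

Suppose the oracle generates $y$ within $\tau$ steps. Its run follows the simple rule until it first generates $y$ or a useful node. So either $y$ appears in the outline, or the outline's algorithm succeeds on $f_y$. These cases cover at most a fraction $0.8+O(m^{-3/4})<0.9$ of the targets. A successful memoryless space therefore has $b\tau>m^{1/4}\ge(N/2)^{1/12}$. □

## References

Aaronson, S. (2006). Lower Bounds for Local Search by Quantum Arguments. *SIAM Journal on Computing*, *35*(4), 804–824.

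Berlekamp, E. R. (1964). *Block Coding with Noiseless Feedback*. Ph.D. thesis, MIT.

Beygelzimer, A., Langford, J., & Ravikumar, P. (2009). Error-Correcting Tournaments. In *Proceedings of ALT*.

Cheng, Y., Jiang, Z., Munagala, K., & Wang, K. (2019). Group Fairness in Committee Selection. In *Proceedings of EC*.

Daumé III, H., Langford, J., & Marcu, D. (2009). Search-based Structured Prediction. *Machine Learning*, *75*(3), 297–325.

Dereniowski, D., Łukasiewicz, A., & Uznański, P. (2021). Noisy Searching: Simple, Fast and Correct. arXiv:2107.05753.

Dietterich, T. G., & Bakiri, G. (1995). Solving Multiclass Learning Problems via Error-Correcting Output Codes. *Journal of Artificial Intelligence Research*, *2*, 263–286.

Dinitz, M., & Dong, B. (2026). Tree Search With Distributional Predictions. arXiv:2609.32260.

Doppa, J. R., Fern, A., & Tadepalli, P. (2012). Output Space Search for Structured Prediction. In *Proceedings of ICML*.

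Doppa, J. R., Fern, A., & Tadepalli, P. (2014). HC-Search: A Learning Framework for Search-based Structured Prediction. *Journal of Artificial Intelligence Research*, *50*, 369–407.

Emamjomeh-Zadeh, E., & Kempe, D. (2017). A General Framework for Robust Interactive Learning. In *Proceedings of NIPS*.

Emamjomeh-Zadeh, E., Kempe, D., & Singhal, V. (2016). Deterministic and Probabilistic Binary Search in Graphs. In *Proceedings of STOC*.

Feige, U., Raghavan, P., Peleg, D., & Upfal, E. (1994). Computing with Noisy Information. *SIAM Journal on Computing*, *23*(5), 1001–1018.

Horstein, M. (1963). Sequential Transmission Using Noiseless Feedback. *IEEE Transactions on Information Theory*, *9*(3), 136–143.

Jiang, Z., Munagala, K., & Wang, K. (2020). Approximately Stable Committee Selection. In *Proceedings of STOC*.

Karbasi, A., Ioannidis, S., & Massoulié, L. (2012). Comparison-Based Learning with Rank Nets. In *Proceedings of ICML*.

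O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Ross, S., & Bagnell, J. A. (2010). Efficient Reductions for Imitation Learning. In *Proceedings of AISTATS*.

Ross, S., Gordon, G. J., & Bagnell, J. A. (2011). A Reduction of Imitation Learning and Structured Prediction to No-Regret Online Learning. In *Proceedings of AISTATS*.

Shayevitz, O. (2009). On Error Correction with Feedback under List Decoding. In *Proceedings of ISIT*.
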